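# Fixed Points and Equilibria without Prior Knowledge of the Bregman Function: Matching Bounds for Deterministic Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study how many evaluations a deterministic method needs to find an $\varepsilon$-fixed point of a Bregman firmly nonexpansive mapping of $\mathbb R^d$ with a fixed point in the unit ball. The Bregman function $f$ is unknown, except that $\nabla f-I$ is $\eta$-Lipschitz. For $\eta\le 1/2$, exact knowledge of $f$ would make $O(d\log(1/\varepsilon))$ evaluations sufficient. We prove that for every fixed $d$ and $\eta\in(0,1)$, however small, $\Omega(\log^d(1/\varepsilon))$ evaluations are necessary, even for proximal mappings of smooth convex functions. This order is attained when $\eta\le2^{-9d}$. For $\eta=2^{-d}$ and $\varepsilon=2^{-780d^2}$, more than $2^d$ evaluations are necessary. In contrast, polynomially many suffice when $\eta$ is a fixed positive power of a small $\varepsilon$. We apply the results to equilibrium problems, inexact resolvents and gradients with relative errors.

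**Keywords:** Bregman distance; firmly nonexpansive mapping; equilibrium problem; oracle complexity; relative error

## 1. Introduction

In 1994, Blum and Oettli [1] showed that many problems of optimization and game theory can be written as an equilibrium problem: find $x^*$ with $g(x^*,y)\ge0$ for all feasible $y$. A large family of methods for this problem uses the distance $D_f$ of Bregman [2]. Its basic operations are projections, proximal steps and resolvents, all of which are Bregman firmly nonexpansive (BFNE) [3,4].

In 2021, Bokodisa, Jolaoso and Aphane [5] gave a strongly convergent method for equilibrium and common fixed point problems that does not require the constants in the Bregman–Lipschitz-type condition. It does require the function $f$ for which the given mappings are nonexpansive, and it evaluates $\nabla f$ at every step. A mapping supplied as a black box need not come with this information. Not knowing a Lipschitz constant amounts to not knowing a scalar multiple of $f$. It is natural to ask what happens when $f$ itself is known only approximately.

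When the geometry is known, fixed points can be located quickly. Each evaluation of a quasi-Bregman nonexpansive mapping gives a half-space containing its fixed points [6], so cutting-plane methods apply [7]. In 1999, Huang, Khachiyan and Sikorski [8] used cutting planes for Euclidean nonexpansive mappings. More recently, Chen, Li and Yannakakis [9] and Haslebacher et al. [10] obtained polynomial query bounds for contractions in $\ell_\infty$ and $\ell_p$.

On the other hand, Hirsch, Papadimitriou and Vavasis [11] proved exponential lower bounds for general Lipschitz mappings. Daskalakis, Tzamos and Zampetakis [12] proved hardness for contractions in general metrics. Dragomir et al. [13] chose the Bregman function adversarially to bound the speed of Bregman first-order methods, in a dimension that grows with the number of steps. None of these results concerns firmly nonexpansive mappings in a fixed dimension and an almost Euclidean geometry.

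Motivated by these works, we consider the class

$$\mathcal F_\eta=\{f=\tfrac12|\cdot|^2+\psi:\ \psi\in C^1(\mathbb R^d),\ \nabla\psi\text{ is }\eta\text{-Lipschitz}\},\qquad 0<\eta<1 .$$

Let $N(d,\eta,\varepsilon)$ be the number of evaluations that the best deterministic method needs to reach $|x-Tx|\le\varepsilon$. Here $T$ ranges over the mappings that are BFNE for some unknown $f\in\mathcal F_\eta$ and have a fixed point in the unit ball. Write $a=\log(1/\eta)$ and $b=\log(1/\varepsilon)$. We prove the following.

1. For integers $1\le k\le d$ and $n\ge1$, we have $N>n^k$ whenever $b\ge12k(a+32nk)$ (Theorem 1).
2. If $\eta\le2^{-9d}$, then $N\le(4d(14d+b))^d$ (Theorem 2).
3. If $1\le b/a\le\eta^{-1/2}/90$, then $N\le(22da)^{5b/a}$ (Theorem 3).

For $a\ge\max\{C,d^2\}$ and $b\ge Ca$, where $C$ is an absolute constant, these bounds give

$$\log N\ \asymp\ \min\Big\{d,\ \frac{\log(1/\varepsilon)}{\log(1/\eta)}\Big\}\,\log\log\frac1\varepsilon .$$

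Thus an arbitrarily small fixed uncertainty in $f$ raises the cost from $\log(1/\varepsilon)$ to at least $\log^d(1/\varepsilon)$. Knowing $f$ to a fixed fraction of the digits of the target accuracy restores a polynomial bound.

Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ are the usual norms, $\log$ has base 2, and $0<\varepsilon<1$. For $s\in\mathbb R^k$, we write $s_{>j}=(s_{j+1},\dots,s_k)$ and define $s_{\ge j}$ similarly.

## 2. Preliminaries

In this section, we describe the model and collect the tools used later.

The Bregman distance is $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Every $f\in\mathcal F_\eta$ is $(1-\eta)$-strongly convex and has a $(1+\eta)$-Lipschitz gradient, so it satisfies the assumptions on $f$ in [5].

**Definition 1** ([3,4]). A mapping $T:\mathbb R^d\to\mathbb R^d$ is BFNE with respect to $f$ if

$$\langle\nabla f(Tx)-\nabla f(Ty),Tx-Ty\rangle\le\langle\nabla f(x)-\nabla f(y),Tx-Ty\rangle\quad\text{for all }x,y .$$

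Equivalently, the set $\{(Tx,\nabla f(x)-\nabla f(Tx)):x\in\mathbb R^d\}$ is monotone. In particular, for a convex $F:\mathbb R^d\to\mathbb R$ and $\gamma>0$, the proximal mapping

$$Tx=\operatorname{argmin}_y\{\gamma F(y)+D_f(y,x)\}\tag{1}$$

is BFNE, and its fixed points are the minimizers of $F$.

**Definition 2.** A method knows $d,\eta,\varepsilon$ and evaluates $T$ at points of $\mathbb R^d$. Each point is an arbitrary deterministic function of the earlier answers. We denote by $N(d,\eta,\varepsilon)$ the least $N$ for which some method has the following property: whenever $T$ is BFNE for some $f\in\mathcal F_\eta$ and has a fixed point of norm at most 1, one of the first $N$ queries satisfies $|x-Tx|\le\varepsilon$.

For a maximal monotone operator $A$ and $\lambda>0$, put $J_\lambda=(I+\lambda A)^{-1}$ and $G_\lambda=I-J_\lambda$.

**Lemma 1** ([14]). *Every monotone subset of $\mathbb R^d\times\mathbb R^d$ lies in the graph of a maximal monotone operator. For such an operator $A$, the mappings $J_\lambda$ and $G_\lambda$ are defined everywhere, monotone and 1-Lipschitz. The zeros of $G_\lambda$ are those of $A$, and $J_\lambda(y+\lambda q)=y$ whenever $q\in Ay$.*

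**Lemma 2.** *Let $T$ be BFNE for some $f\in\mathcal F_\eta$. There is a maximal monotone $A$, having every fixed point of $T$ as a zero, such that $v=x-Tx$ satisfies*

$$|v-G_1(x)|\le\eta|v|\qquad\text{for all }x.\tag{2}$$

**Proof.** Let $A$ extend the monotone set in Definition 1, and put $q=\nabla f(x)-\nabla f(Tx)$. Then $|q-v|\le\eta|v|$ and $J_1(Tx+q)=Tx$. Hence $|v-G_1(x)|=|J_1x-Tx|\le|x-Tx-q|\le\eta|v|$. If $Tx=x$, then $q=0\in Ax$. □

The next lemma is the centre-of-gravity method [7], together with an accuracy certificate in the sense of [15].

**Lemma 3.** *Let $0<\tau<R$ and let $n\ge2d\log(R/\tau)$ be an integer. Let $K_1$ be the ball with centre $x$ and radius $R$. For $i\le n$, let $u_i$ be the centroid of $K_i$, let $q_i$ be any vector, and put $K_{i+1}=\{w\in K_i:\langle q_i,w-u_i\rangle\le0\}$. Then there is a probability vector $\mu$, determined by the pairs $(u_i,q_i)$, such that*

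$$\sum_i\mu_i\big(\langle q_i,u_i-w\rangle-\tau|q_i|\big)\le0\qquad\text{whenever }|w-x|\le R-\tau .$$

**Proof.** The claim is clear if some $q_i=0$. Otherwise, Grünbaum's inequality [16] gives $\operatorname{vol}K_{i+1}\le(1-1/e)\operatorname{vol}K_i$, so $K_{n+1}$ contains no ball of radius $\tau$. Hence, for each admissible $w$, some $i$ satisfies $\langle q_i,u_i-w\rangle\le\tau|q_i|$. The minimax theorem now gives $\mu$. □

**Lemma 4.** *If $f\in\mathcal F_{1/2}$ is known, then $\lceil2d\log(6/\varepsilon)\rceil$ evaluations suffice.*

**Proof.** Let $z$ be a fixed point with $|z|\le1$. Put $v=x-Tx$ and $q=\nabla f(x)-\nabla f(Tx)$. Definition 1 gives $\langle q,Tx-z\rangle\ge0$. If $|v|>\varepsilon$, then

$$\langle q,x-z\rangle\ge\langle q,v\rangle\ge\tfrac12|v|^2>\tfrac\varepsilon3|q| .$$

By Lemma 3 with centre $0$, $R=2$ and $\tau=\varepsilon/3$, this cannot hold at every centroid. □

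**Lemma 5** (Wells [17]; see also [18]). *Let $P\subset\mathbb R^k$ be finite and $M>0$. Let $\psi:P\to\mathbb R$ and $w:P\to\mathbb R^k$ satisfy*

$$\psi(y)-\psi(x)-\tfrac12\langle w(x)+w(y),y-x\rangle\le\tfrac M4|x-y|^2-\tfrac1{4M}|w(x)-w(y)|^2$$

*for all $x,y\in P$. Then $\psi$ extends to a $C^1$ function on $\mathbb R^k$ whose gradient is $M$-Lipschitz and equals $w$ on $P$.*

## 3. Main Results

In this section, we first prove the lower bound and then give two methods that match it.

The lower bound has two stages. We first construct a convex function whose gradient, given up to a tiny relative error, reveals very little. We then choose a Bregman function that turns these inexact answers into exact proximal steps.

Fix integers $k\ge1$ and $m\ge2$, and a number $0<\rho\le2^{-16mk}$. Put

$$\theta=4^{-m-1},\qquad r_j=2^{-5m(k+1-j)},\qquad\kappa_j=\frac{r_{j+1}}{4m},\qquad\omega_j=2\rho^{3k+j}.$$

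Then $2^{-5mk}\le\kappa_1\le\kappa_j\le1$ and $2r_j/\kappa_j\le\theta$. Let

$$\chi(u)=(1-|u|^2)_+^2,\qquad h(t)=\max_{|c|\le1}\big(ct-\tfrac\theta2c^2\big).$$

Thus $|h'|\le1$, the derivative $h'$ is $\theta^{-1}$-Lipschitz, and $h'(t)=\operatorname{sign}t$ for $|t|\ge\theta$.

To $x\in\mathbb R^k$ we associate the point $s$ with $s_j=2\rho^{-2(k-j)}x_j$. Given $C^1$ functions $\xi_j$ of $s_{>j}$, where $\xi_k$ is a constant, define

$$F(x)=\rho^{4k}\Phi(s),\qquad\Phi(s)=\sum_{j=1}^k\rho^{k-j}\Big(\tfrac12s_j^2+h\big(s_j-\xi_j(s_{>j})\big)\Big).\tag{3}$$

With $c_j=h'(s_j-\xi_j(s_{>j}))$, we have

$$\frac{\partial F}{\partial x_l}=\omega_l\Big(s_l+c_l-\sum_{i<l}\rho^{l-i}c_i\,\partial_l\xi_i(s_{>i})\Big).\tag{4}$$

The functions $\xi_j$ are built while the queries are being answered.

---

**Algorithm 1: The answering strategy**

**Initialization:** Set every $\xi_j=0$. Each level $j\in\{1,\dots,k\}$ has a list of *marks*, initially empty. On receiving a query $x$, compute $s$ and set $j=1$.

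**Step 1:** If some mark $p$ of level $j$ satisfies $|p_{\ge j}-s_{\ge j}|<r_j$, select the earliest such mark and go to Step 3.

**Step 2:** Make $p=s$ a new mark of level $j$, with index

$$t(p)=1+\max\{t(p'):p'\text{ an earlier mark of level }j,\ |p'_{>j}-p_{>j}|<2\kappa_j\},$$

where $\max\emptyset=0$. If $t(p)\le m$, add to $\xi_j$ the bump $\pm4^{-t(p)}\chi((\cdot-p_{>j})/\kappa_j)$. Choose its sign so that afterwards $|p_j-\xi_j(p_{>j})|\ge4^{-t(p)}$, and record $\sigma(p)=\operatorname{sign}(p_j-\xi_j(p_{>j}))$.

**Step 3:** If $t(p)>m$, the query *passes* level $j$. Replace $j$ by $j+1$ and go to Step 1, or give up if level $k$ has been passed.

**Step 4:** If $t(p)\le m$, the query is *blocked* at level $j$. Return the vector $v$ with

$$v_l=\omega_l\Big(s_l+\tilde c_l-\sum_{i<\min\{l,j\}}\rho^{l-i}c_i\,\partial_l\xi_i(s_{>i})\Big).$$

Here $\tilde c_l=c_l$ for $l<j$, $\tilde c_j=\sigma(p)$, and $\tilde c_l=0$ for $l>j$. The current functions $\xi_i$ are used.

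---

**Remark 1.** We note the following.

(i) The graph of $\xi_j$ is the floor of a valley. The valley of level $j+1$ is much shallower and can be seen only from that floor.

(ii) Answering adaptively is the resisting-oracle method of Nemirovski and Yudin [7].

(iii) Forcing a new inner binary search at each step of an outer one is also the idea behind the two-dimensional lower bound for Tarski fixed points in [19]. Here the nesting has arbitrary depth and takes place inside one convex function.

**Lemma 6.** *Each of the first $m^k$ queries is blocked.*

**Proof.** Let $n_j$ be the number of marks of level $j$, and let $s$ be a mark of level $j+1$. It passed level $j$ through a mark $p$ with $t(p)>m$.

By the definition of the index, there is a chain of $m$ marks of level $j$ that starts at $p$ and whose indices decrease by one. Consecutive members of the chain are less than $2\kappa_j$ apart in the coordinates $>j$. In these coordinates, all of them lie at distance less than

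$$r_j+2(m-1)\kappa_j<r_{j+1}/2$$

from $s$. By Step 1, distinct marks of level $j+1$ are at least $r_{j+1}$ apart in the same coordinates. Their chains are therefore disjoint, and $n_j\ge mn_{j+1}$.

If a query passes level $k$, then $n_k\ge m+1$, and so $n_1>m^k$. Each query creates at most one mark of level 1, which proves the claim. □

**Lemma 7.** *Run Algorithm 1 on at most $m^k$ queries, and define $F$ by (3) with the final functions $\xi_j$. Then $F$ is convex, $\nabla F$ is 1-Lipschitz, and $F$ has a minimizer in the unit ball. For each query $x$ with answer $v$, there is $\beta\in[\rho^{4k},1]$ such that*

$$|v|\ge\beta,\qquad|\nabla F(x)|\ge\beta,\qquad|v-\nabla F(x)|\le4\rho\beta.\tag{5}$$

**Proof.** Two bumps of level $j$ that are nonzero at a common point have centres less than $2\kappa_j$ apart. The later one therefore has the larger index, and the absolute heights of all the bumps that are nonzero at a given point sum to at most $1/3$. The function $\chi$ is $C^1$ and piecewise polynomial along lines, with $|\nabla\chi|\le2$ and $\|\nabla^2\chi\|\le8$ off the unit sphere. Hence

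$$|\xi_j|\le\tfrac13,\qquad|\nabla\xi_j|\le\kappa_j^{-1},\qquad\operatorname{Lip}(\nabla\xi_j)\le3\kappa_j^{-2}.\tag{6}$$

In particular, the absolute values of the terms in the sum in (4) add up to at most $2\rho/\kappa_1\le1/6$.

*Properties of $F$.* By (6) and the definition of $h$, the function

$$h(s_j-\xi_j(s_{>j}))+\tfrac32\kappa_1^{-2}|s_{>j}|^2$$

is a supremum of convex functions. After subtracting the added quadratic terms from those in (3), the coefficient of $\frac12s_l^2$ is at least $\rho^{k-l}(1-6\rho\kappa_1^{-2})\ge\rho^{k-l}/2$. Thus $\Phi$ is strongly convex. At its minimizer, (4) gives $|s_l|\le7/6$ for all $l$, and so $|x|<1$.

Each bracket in (3) has a gradient with Lipschitz constant at most

$$1+\theta^{-1}(2/\kappa_1)^2+3\kappa_1^{-2}\le5\theta^{-1}\kappa_1^{-2}.$$

Hence $\operatorname{Lip}(\nabla\Phi)\le10\theta^{-1}\kappa_1^{-2}\le1/(4\rho)$. The map $x\mapsto s$ has norm $2\rho^{-2(k-1)}$, so $\operatorname{Lip}(\nabla F)\le1$.

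*Passed levels.* Suppose that a query passes level $i$ through the mark $p$. Every later mark within distance less than $2\kappa_i$ of $p_{>i}$ has index above $m$ and adds no bump. So $\xi_i$ never changes again on the open ball of radius $\kappa_i$ about $p_{>i}$, and this ball contains $s_{>i}$. The values of $c_i$ and $\nabla\xi_i$ used in Step 4 are therefore final.

*The blocking level.* Suppose that the query is blocked at level $j$ by the mark $p$. Later bumps change $\xi_j(p_{>j})$ by at most $4^{-t(p)}/3$. The final $\xi_j$ thus satisfies $\sigma(p)(p_j-\xi_j(p_{>j}))\ge\frac23 4^{-m}$. Replacing $p$ by $s$ changes the left side by at most $2r_j/\kappa_j\le\theta$. Hence

$$\sigma(p)\big(s_j-\xi_j(s_{>j})\big)\ge\theta .$$

It follows that $c_j=\sigma(p)$, and that $|s_j+c_j|\ge2/3$ because $|\xi_j|\le1/3$.

Comparing Step 4 with (4), we obtain $v_l=\partial F/\partial x_l$ for $l\le j$, and $|v_j|\ge\omega_j/2$. For $l>j$, the two quantities differ by at most $\frac76\omega_l$. The total error is at most $2\rho\omega_j$, so (5) holds with $\beta=\omega_j/2$. □

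The next lemma absorbs finitely many relative errors into a Bregman function. The query points may be arbitrarily close to one another, and may lie on a common orbit.

**Lemma 8.** *Let $V,e:\mathbb R^k\to\mathbb R^k$ be $L$-Lipschitz. Let $x_1,\dots,x_N$ be distinct points with $V(x_i)\ne0$ and $|e(x_i)|\le\delta|V(x_i)|$. Suppose that $\gamma>0$ and $N^2\gamma L\le\delta\le1/4$. Put $S=I-\gamma V$ and $y_i=Sx_i$. Then there is $\psi\in C^1(\mathbb R^k)$ such that*

$$\nabla\psi(x_i)-\nabla\psi(y_i)=\gamma e(x_i)\quad(i\le N),\qquad\operatorname{Lip}(\nabla\psi)\le80\sqrt k\,N^3\delta .$$

**Proof.** Let $P=\{x_i,y_i:i\le N\}$. We first find $w:P\to\mathbb R^k$ with $w(x_i)-w(y_i)=\gamma e(x_i)$, all of whose coordinates are $4N\delta$-Lipschitz.

For each coordinate, this is a system of difference inequalities on a directed graph with vertex set $P$. The arcs are *jumps* between any two points and *steps* between $x_i$ and $y_i$, in either direction. Such a system is solvable if no simple cycle has negative weight. A cycle consisting of one step and its reverse has weight zero. Any other simple cycle uses each step at most once.

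Consider such a cycle. Let $\mathcal I$ index its steps, with $\sigma_i=1$ if it runs from $x_i$ to $y_i$ and $\sigma_i=-1$ otherwise. Let $\Delta$ be the total length of its jumps. It suffices to prove

$$\gamma\Big|\sum_{i\in\mathcal I}\sigma_ie(x_i)\Big|\le4N\delta\Delta.\tag{7}$$

We may assume $\mathcal I\neq\emptyset$. Put $\Gamma=\max_{i\in\mathcal I}|V(x_i)|$.

*Case 1:* $\Delta\ge\gamma\Gamma/4$. The left side of (7) is at most $N\gamma\delta\Gamma\le4N\delta\Delta$.

*Case 2:* $\Delta<\gamma\Gamma/4$. The cycle has length at most $2N\gamma\Gamma$, so the vectors $V(x_i)$, $i\in\mathcal I$, differ by at most $2NL\gamma\Gamma$. Since the cycle is closed, $\gamma|\sum\sigma_iV(x_i)|\le\Delta$. Consequently,

$$\Big|\sum\sigma_i\Big|\,\gamma\Gamma\le\Delta+2N^2\gamma^2L\Gamma<\gamma\Gamma,$$

and so $\sum\sigma_i=0$.

We can therefore give each vertex $u$ of the cycle a height $\nu(u)\in\{0,\dots,N\}$ that is unchanged by jumps and satisfies $\nu(y_i)=\nu(x_i)+1$ for $i\in\mathcal I$. Each of $S^0,\dots,S^N$ changes distances by a factor between $1/2$ and $2$. The point $S^{N-\nu(u)}u$ is unchanged along steps, so all these points lie within $2\Delta$ of one another. Hence two vertices of equal height are at most $4\Delta$ apart.

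Between two consecutive heights, the cycle makes equally many steps up and down. Pairing these steps bounds the left side of (7) by $2N\gamma L\Delta\le2\delta\Delta$. This proves (7).

The resulting $w$ is $\Lambda$-Lipschitz with $\Lambda=4\sqrt kN\delta$. Take a minimum spanning tree of $P$, and define $\psi$ on $P$ by requiring

$$\psi(y)-\psi(x)=\tfrac12\langle w(x)+w(y),y-x\rangle$$

along its edges. For arbitrary $x,y\in P$, the tree path from $x$ to $y$ has fewer than $2N$ edges, each of length at most $|x-y|$. Summing along this path gives

$$\big|\psi(y)-\psi(x)-\tfrac12\langle w(x)+w(y),y-x\rangle\big|\le(2N)^2\Lambda|x-y|^2 .$$

Lemma 5 now applies with $M=5(2N)^2\Lambda=80\sqrt kN^3\delta$. □

We can now prove the lower bound.

**Theorem 1.** *Let $0<\eta<1$, and let $1\le k\le d$ and $n\ge1$ be integers. If*

$$\log(1/\varepsilon)\ge12k\big(\log(1/\eta)+32nk\big),\tag{8}$$

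*then $N(d,\eta,\varepsilon)>n^k$. This remains true when $T$ is restricted to the proximal mappings (1) with $f\in\mathcal F_\eta$, with $F$ convex, and with $\nabla F$ 1-Lipschitz.*

**Proof.** We may assume $d=k$. For larger $d$, let $F$ and $\psi$ ignore the additional coordinates, which $T$ then leaves unchanged. Put

$$N=n^k,\quad m=2n,\quad\rho=\eta2^{-32nk},\quad\alpha=\rho^{4k},\quad\ell=\rho\alpha/\sqrt k,\quad\gamma=\rho^3\alpha .$$

Condition (8) says that $\varepsilon\le\rho^{12k}$.

Fix a method. When it queries $x$, take a cube of the grid $\ell\mathbb Z^k$ that contains $x$, and submit to Algorithm 1 those of its vertices that have not yet been submitted. Let $V(x)$ be the multilinear interpolant of the answers at the vertices, and reply with $x-\gamma V(x)$. The first $N$ queries use at most $2^kN=m^k$ vertices, so Lemmas 6 and 7 apply and give a function $F$.

Set $V=\nabla F$ at all remaining grid points, and interpolate multilinearly on all of $\mathbb R^k$. By (5), $|V-\nabla F|\le1$ on the grid. Hence $\operatorname{Lip}(V)\le3\sqrt k/\ell$. Define

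$$e(x)=\nabla F(x-\gamma V(x))-V(x).$$

Both $V$ and $e$ are $L$-Lipschitz with $L=6k/(\rho\alpha)$.

Let $x$ be a query and $p$ a vertex of its cube. Then $|x-p|\le\rho\alpha\le\rho|\nabla F(p)|$, so (5) gives

$$|V(p)-\nabla F(x)|\le5\rho|\nabla F(p)|\le6\rho|\nabla F(x)| .$$

Averaging over the vertices, we obtain

$$|V(x)|\ge\alpha/2,\qquad|V(x)-\nabla F(x)|\le7\rho|V(x)|,\qquad|e(x)|\le8\rho|V(x)|.$$

Since $N\le2^{nk}$, we have $N^2\gamma L=6kN^2\rho^2\le\rho$ and $640\sqrt kN^3\rho\le\eta$. Apply Lemma 8 with $\delta=8\rho$ to the distinct queries $x_i$, with replies $y_i$. It gives $f=\frac12|\cdot|^2+\psi\in\mathcal F_\eta$ such that

$$\nabla f(x_i)-\nabla f(y_i)=\gamma V(x_i)+\gamma e(x_i)=\gamma\nabla F(y_i).$$

This is the optimality condition for (1). Hence the proximal mapping $T$ of $F$ with respect to $f$ satisfies $Tx_i=y_i$ exactly, and it has a fixed point in the unit ball.

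The method, run on $T$, therefore makes these same queries. Each of them satisfies $|x_i-Tx_i|\ge\gamma\alpha/2>\rho^{12k}\ge\varepsilon$. □

We turn to upper bounds. In view of Lemma 2, it is enough to treat the following model.

**(R)** The operator $A$ is maximal monotone and has a zero $z_0$ with $|z_0|\le1$. A query $x$ returns some vector $v$ satisfying (2). The method stops as soon as $|v|\le\varepsilon$.

The first method is a nested bisection. Recursion on the dimension was used for $\ell_\infty$-nonexpansive mappings by Shellman and Sikorski [20]. The version below uses relative tolerances, which allows it to work under (2). A *$k$-box* is a product of $d$ compact intervals, at most $k$ of which have positive length. Put $\delta_k=72^{k-d}/4$.

---

**Algorithm 2: Search$(k,B,R)$**

**Initialization:** The input is a $k$-box $B$ with sides at most $2R$, where $0<R\le2$. If $k=0$, query its only point and return that point with its answer. Otherwise set $P=B$.

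**Step 1:** Let $c$ be the centre of $P$. Let $2r$ be the length of a longest side of $P$, and let $j$ be its direction. If $r\le\delta_k\min\{R,\varepsilon\}/(8d)$, query $c$ and return it with its answer.

**Step 2:** Put $W=\{u\in B:|u-c|_\infty\le2r\}$ and compute

$$(x,v)=\text{Search}\big(k-1,\ \{u\in W:u_j=c_j\},\ \min\{2r,R\}\big).$$

**Step 3:** If $|v_j|<10\delta_{k-1}|v|_1$, return $(x,v)$. Otherwise, delete from $P$ the points $u$ with $\operatorname{sign}(v_j)(u_j-c_j)>r/2$, and go to Step 1.

---

**Lemma 9.** *Assume (R) with $\eta\le2^{-9d}$, and suppose that no answer has norm at most $\varepsilon$. Then Search$(k,B,R)$ makes at most $(4d(14d+\log(1/\varepsilon)))^k$ queries. It returns $(x,v)$ with $x\in B$ and*

$$\langle v,x-u\rangle\le\delta_kR|v|_1\qquad\text{for all }u\in B.\tag{9}$$

**Proof.** Write $G=G_1$ and $b=\log(1/\varepsilon)$. Since $\sqrt d\,\eta\le\delta_0$, every answer satisfies $|v-G(x)|_1\le\delta_0|v|_1$. We use induction on $k$, the case $k=0$ being trivial.

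Since $G$ is continuous and $B$ is compact and convex, there is $z\in B$ with $\langle G(z),z-u\rangle\le0$ for all $u\in B$. By monotonicity, $\langle G(x),x-z\rangle\ge0$ on $B$. We show that $z$ remains in $P$ and that either exit gives (9).

Suppose that $z\in P$ at Step 2, and put $\delta=\delta_{k-1}$. The induction hypothesis gives

$$\langle v,x-u\rangle\le2\delta r|v|_1+v_j(c_j-u_j)\qquad(u\in W).\tag{10}$$

Since $|x-z|_\infty\le3r$, we also have

$$\langle v,x-z\rangle\ge-3\delta r|v|_1.\tag{11}$$

Taking $u=z$ in (10) yields $v_j(z_j-c_j)\le5\delta r|v|_1$. So the deletion in Step 3 does not remove $z$.

If Step 3 returns, then (10) gives $\langle v,x-u'\rangle\le22\delta r|v|_1$ for all $u'\in W$. For $u\in B$, the point $u'=z+\frac r{2R}(u-z)$ lies in $W$. Subtracting (11), we obtain $\langle v,z-u\rangle\le50\delta R|v|_1$. Adding $\langle v,x-z\rangle\le22\delta R|v|_1$ proves (9).

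If Step 1 returns, then $|c-z|_\infty\le r$. For $u\in B$, the choice of $z$ and the Lipschitz continuity of $G$ give

$$\langle G(c),c-u\rangle\le r|G(c)|_1+2drR .$$

Using $|v|_1>\varepsilon$, we conclude that

$$\langle v,c-u\rangle\le2r|v|_1+2drR+2\delta_0R|v|_1\le\delta_kR|v|_1 .$$

Each deletion multiplies a longest side by $3/4$, so $3d$ deletions at least halve $r$. At most $1+\log(16d/(\delta_0\varepsilon))\le14d+b$ halvings are needed before Step 1 returns. The numbers of queries therefore satisfy $Q_0=1$ and $Q_k\le3d(14d+b)Q_{k-1}+1$, which gives the stated bound. □

**Theorem 2.** *If $\eta\le2^{-9d}$, then*

$$N(d,\eta,\varepsilon)\le\big(4d(14d+\log(1/\varepsilon))\big)^d .$$

*The same bound holds in the model (R).*

**Proof.** Run Search$(d,[-2,2]^d,2)$, and suppose that no answer has norm at most $\varepsilon$. Take $u=z_0-\operatorname{sign}(v)$ in (9), with the sign applied coordinatewise. This gives $\langle v,x-z_0\rangle\le-\frac12|v|_1$. However, $\langle G_1(x),x-z_0\rangle\ge0$ implies $\langle v,x-z_0\rangle\ge-3\delta_0|v|_1$, which is a contradiction. □

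The second method nests resolvents instead of coordinates. A *$\theta$-procedure for $G_\lambda$* returns, for any $u$, a vector $v$ with $|v-G_\lambda(u)|\le\theta|G_\lambda(u)|$. The point of the construction is that the relative error hardly grows from one level to the next.

---

**Algorithm 3: From $G_\lambda$ to $G_{K\lambda}$**

**Initialization:** The input is a point $x$, numbers $K\ge2$ and $0<\theta\le1/(8K)$, and a $\theta$-procedure for $G_\lambda$.

**Step 1:** Call the procedure at $x$, obtaining $v_0$. If $v_0=0$, return $\bar u=x$.

**Step 2:** Run the process of Lemma 3 with centre $x$ and

$$R=3K|v_0|,\qquad\tau=\theta^3|v_0|/3,\qquad n=\lceil10d\log(1/\theta)\rceil .$$

At the centroid $u_i$, call the procedure to obtain $v_i$, and use $q_i=(K-1)v_i+u_i-x$.

**Step 3:** Return $\bar u=\sum_i\mu_iu_i$.

---

**Lemma 10.** *Algorithm 3 makes at most $11d\log(1/\theta)$ calls. With $\theta'=\theta(1+3\theta K)$, the map $x\mapsto\frac K{K-1}(x-\bar u)$ is a $\theta'$-procedure for $G_{K\lambda}$, and*

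$$|G_\lambda(\bar u)|\le(K^{-1}+\theta')\,|G_{K\lambda}(x)|.\tag{12}$$

**Proof.** The number of calls is at most $n+1\le11d\log(1/\theta)$. Put

$$u^*=x-\tfrac{K-1}KG_{K\lambda}(x),\qquad D=|x-u^*| .$$

Since $G_{K\lambda}(x)/(K\lambda)\in A(J_{K\lambda}x)$, Lemma 1 gives $G_\lambda(u^*)=G_{K\lambda}(x)/K$. Thus $u^*$ is a zero of

$$H(u)=(K-1)G_\lambda(u)+u-x,$$

which is 1-strongly monotone and $K$-Lipschitz. Both remaining assertions follow once we show that $|\bar u-u^*|\le\theta'D$.

Strong monotonicity gives $D\le|H(x)|=(K-1)|G_\lambda(x)|\le2K|v_0|$, which settles the case $v_0=0$. Otherwise, $|G_\lambda(x)|\le|G_\lambda(u^*)|+D\le2D$, so $|v_0|\le3D$. Hence

$$|u^*-x|\le R-\tau,\qquad\tau\le\theta^3D,\qquad R/\tau\le\theta^{-5},$$

and Lemma 3 applies with $w=u^*$.

Put $e_i=|u_i-u^*|$. We have $|q_i-H(u_i)|\le\theta(D+Ke_i)$, and therefore

$$\langle q_i,u_i-u^*\rangle\ge(1-\theta K)e_i^2-\theta De_i,\qquad|q_i|\le2Ke_i+\theta D .$$

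Let $t=\sum\mu_ie_i/(\theta D)$. Lemma 3 and Jensen's inequality give

$$(1-\theta K)t^2\le(1+2K\theta^2)t+\theta^2 .$$

If $t>1$, this implies $t\le(1+\theta K)/(1-\theta K)\le1+3\theta K$. In either case, $|\bar u-u^*|\le t\theta D\le\theta'D$. □

**Theorem 3.** *Let $a=\log(1/\eta)$ and $b=\log(1/\varepsilon)$. If $1\le b/a\le\eta^{-1/2}/90$, then*

$$N(d,\eta,\varepsilon)\le(22da)^{5b/a}.$$

*The same bound holds in the model (R).*

**Proof.** Put $K=\eta^{-1/2}\ge90$ and $L=\lceil3(b+1)/a\rceil$. Then $L\le5b/a\le K/18$. By (2), a single query is a $\theta_0$-procedure for $G_1$ with $\theta_0=2\eta$.

Define $\theta_{i+1}=\theta_i(1+3\theta_iK)$. By induction, for $i\le L$,

$$\theta_i\le2\eta(1+12/K)^i\le4\eta\le\frac1{8K}.$$

Lemma 10 therefore gives a $\theta_i$-procedure for $G_{K^i}$ that uses at most $(11da)^i$ queries.

Start from $x^{(L)}=0$, where $|G_{K^L}(0)|\le|z_0|\le1$. For $i=L,\dots,1$, let $x^{(i-1)}$ be the output of Algorithm 3 at $x^{(i)}$ with $\lambda=K^{i-1}$. Since $K^{-1}+4\eta\le\eta^{1/3}$, inequality (12) gives $|G_1(x^{(0)})|\le\eta^{L/3}\le\varepsilon/2$.

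A last query at $x^{(0)}$ thus returns $|v|\le\varepsilon$. The total number of queries is at most $2(11da)^L\le(22da)^{5b/a}$. □

The three theorems have the following consequences.

**Corollary 1.** *Fix $d$ and $\eta\in(0,1)$. As $\varepsilon\to0$, we have $N(d,\eta,\varepsilon)=\Omega(\log^d(1/\varepsilon))$. If $\eta\le2^{-9d}$, then $N(d,\eta,\varepsilon)=\Theta(\log^d(1/\varepsilon))$.*

**Proof.** For small $\varepsilon$, apply Theorem 1 with $k=d$ and $n=\lfloor\log(1/\varepsilon)/(768d^2)\rfloor$. The upper bound is Theorem 2. □

**Corollary 2.** *There are absolute constants $c,C>0$ with the following property. If $a=\log(1/\eta)\ge\max\{C,d^2\}$ and $b=\log(1/\varepsilon)\ge Ca$, then*

$$c\,\min\{d,b/a\}\log b\ \le\ \log N(d,\eta,\varepsilon)\ \le\ 15\min\{d,b/a\}\log b .$$

**Proof.** Take $k=\min\{d,\lfloor b/(24a)\rfloor\}$ and $n=\lfloor b/(768k^2)\rfloor$, so that (8) holds. Since $k^3\le ka\le b$, we have $n\ge b^{1/4}$ when $C$ is large. Also $k\ge\min\{d,b/a\}/48$. Theorem 1 gives the lower bound.

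For large $C$, both $22da$ and $4d(14d+b)$ are at most $b^3$. If $b/a\le d$, then $b/a\le\sqrt a\le2^{a/2}/90$, and Theorem 3 applies. Otherwise we use Theorem 2, which applies because $a\ge9d$. □

## 4. Application: Equilibrium Problems and Relative Errors

In this section, we transfer the bounds to three related problems. In each of them, a solution exists in the unit ball and the method receives only the information stated.

**(P1) Equilibrium problems.** The bifunction $g:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is monotone, that is, $g(x,y)+g(y,x)\le0$. For an unknown $f\in\mathcal F_\eta$, a query $x$ returns a point $Tx$ satisfying

$$g(Tx,y)+\langle\nabla f(Tx)-\nabla f(x),y-Tx\rangle\ge0\qquad\text{for all }y.\tag{13}$$

The goal is $|x-Tx|\le\varepsilon$.

**(P2) Inexact resolvents.** The operator $A$ is maximal monotone. A query $x$ returns $y$ with $|y-J_1x|\le\eta|y-x|$, which is a relative criterion of the type introduced by Rockafellar [21]. The goal is $|y-x|\le\varepsilon$.

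**(P3) Inexact gradients.** The function $F$ is convex with a 1-Lipschitz gradient. A query $x$ returns $v$ with $|v-\nabla F(x)|\le\eta|v|$, and no function value. The goal is $|v|\le\varepsilon$. Gradient descent under relative errors is analysed, for example, in [22].

**Theorem 4.** *The bounds on $N(d,\eta,\varepsilon)$ in Theorems 1–3 and Corollaries 1–2 hold, under the same restrictions on the parameters, for the deterministic query complexity of each of (P1), (P2) and (P3).*

**Proof.** In (P1), add (13) at $x$ with $y=Tx'$ to (13) at $x'$ with $y=Tx$. By monotonicity, $T$ is BFNE. If $z$ is an equilibrium point, then $g(Tz,z)\le0$, and (13) with $x=y=z$ gives $Tz=z$. So the upper bounds apply. The mappings in Theorem 1 satisfy (13) for $g(x,y)=\gamma(F(y)-F(x))$, so the lower bound applies as well.

Problem (P2) is the model (R), with $v=x-y$. Problem (P3) is a special case of it. Indeed, $\nabla F$ is firmly nonexpansive by the Baillon–Haddad theorem, and hence equals $G_1$ for some maximal monotone $A$ [14].

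It remains to prove the lower bound for (P3). Answer the queries by Algorithm 1 with $m=2n$ and $\rho=\eta2^{-32nk}$, ignoring any additional coordinates. By (5) and (8), each of the first $n^k$ answers is admissible and has norm greater than $\varepsilon$. □

**Remark 2.** The bifunction $\gamma(F(y)-F(x))$ satisfies assumptions (A1)–(A5) of [5], with arbitrary positive constants in the Bregman–Lipschitz-type condition. The mapping (1) is the first proximal step of the method in [5] for this bifunction. Since BFNE mappings with a fixed point are quasi-Bregman nonexpansive, Theorem 1 also applies to that larger class. Theorems 2 and 3 make no claim about it.

## 5. Examples

In this section, we illustrate the results with three analytic examples.

**Example 1.** Let $d=2$ and $f(x)=\frac12|x|^2+\eta x_1x_2$. The Bregman projection onto the line $x_1+\eta x_2=0$ is $Tx=x-(x_1+\eta x_2)e_1$. At $x=(t,0)$ with $t>0$, the Euclidean cut keeps the half-plane $\{u:u_1\le t\}$. It discards every fixed point $(\eta s,-s)$ with $\eta s>t$. The error of the cut is thus proportional to the distance from the solution, and it does not shrink with the residual. This is why the proof of Lemma 4 fails when $f$ is unknown.

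**Example 2.** Let $\eta=2^{-d}$ and $\varepsilon=2^{-780d^2}$. If $f$ is known, Lemma 4 gives a method with $O(d^3)$ evaluations. If $f$ is unknown, Theorem 1 with $k=d$ and $n=2$ shows that every deterministic method needs more than $2^d$ evaluations. In this example, $D_f(y,x)$ agrees with $\frac12|y-x|^2$ up to a factor $1\pm2^{-d}$.

**Example 3.** Let $\eta=\varepsilon^{1/q}$ for a fixed $q\ge24$, and put $k=\min\{d,\lfloor q/24\rfloor\}$. For all sufficiently small $\varepsilon$, Theorems 1 and 3 give

$$\Big\lfloor\frac{\log(1/\varepsilon)}{768k^2}\Big\rfloor^{k}<N(d,\eta,\varepsilon)\le\big(22d\log(1/\varepsilon)\big)^{5q}.$$

Knowing $f$ to a fraction $1/q$ of the target digits therefore gives a polynomial bound. When $d\ge q/24$, its degree must grow linearly with $q$.

## 6. Conclusions

In this paper, we measured the cost of not knowing the Bregman function of a firmly nonexpansive mapping. For deterministic methods in a fixed dimension $d$, any fixed uncertainty forces $\Omega(\log^d(1/\varepsilon))$ evaluations, and nested bisection attains this order when $\eta\le2^{-9d}$. Nested resolvents give a polynomial bound when the uncertainty is a fixed power of the accuracy. The same bounds hold for equilibrium resolvents and for oracles with relative errors.

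Our lower bound chooses $f$ after observing the queries, so it does not cover randomized methods. We also leave open the exact order for $\eta>2^{-9d}$, and the corresponding problem for mappings that are nonexpansive in an arbitrary unknown norm.

## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
2. Bregman, L.M. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Comput. Math. Math. Phys.* **1967**, *7*, 200–217.
3. Bauschke, H.H.; Borwein, J.M.; Combettes, P.L. Bregman monotone optimization algorithms. *SIAM J. Control Optim.* **2003**, *42*, 596–636.
4. Reich, S.; Sabach, S. Existence and approximation of fixed points of Bregman firmly nonexpansive mappings in reflexive Banach spaces. In *Fixed-Point Algorithms for Inverse Problems in Science and Engineering*; Springer: New York, 2011; pp. 301–316.
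5. Bokodisa, A.T.; Jolaoso, L.O.; Aphane, M. Halpern-subgradient extragradient method for solving equilibrium and common fixed point problems in reflexive Banach spaces. *Mathematics* **2021**, *9*, 743.
6. Bauschke, H.H.; Chen, J.; Wang, X. A Bregman projection method for approximating fixed points of quasi-Bregman nonexpansive mappings. arXiv:1309.6402.
7. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, 1983.
8. Huang, Z.; Khachiyan, L.; Sikorski, K. Approximating fixed points of weakly contracting mappings. *J. Complexity* **1999**, *15*, 200–213.
9. Chen, X.; Li, Y.; Yannakakis, M. Computing a fixed point of contraction maps in polynomial queries. arXiv:2403.19911.
10. Haslebacher, S.; Lill, J.; Schnider, P.; Weber, S. Query-efficient fixpoints of $\ell_p$-contractions. In *Proceedings of FOCS*, 2025.
11. Hirsch, M.D.; Papadimitriou, C.H.; Vavasis, S.A. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* **1989**, *5*, 379–416.
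12. Daskalakis, C.; Tzamos, C.; Zampetakis, M. A converse to Banach's fixed point theorem and its CLS-completeness. In *Proceedings of STOC*, 2018.
13. Dragomir, R.-A.; Taylor, A.B.; d'Aspremont, A.; Bolte, J. Optimal complexity and certification of Bregman first-order methods. *Math. Program.* **2022**, *194*, 41–83.
14. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, 2017.
15. Nemirovski, A.; Onn, S.; Rothblum, U.G. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* **2010**, *35*, 52–78.
16. Grünbaum, B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* **1960**, *10*, 1257–1261.
17. Wells, J.C. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* **1973**, *8*, 135–152.
18. Le Gruyer, E. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.* **2009**, *19*, 1101–1118.
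19. Etessami, K.; Papadimitriou, C.; Rubinstein, A.; Yannakakis, M. Tarski's theorem, supermodular games, and the complexity of equilibria. In *Proceedings of ITCS*, 2020.
20. Shellman, S.; Sikorski, K. A recursive algorithm for the infinity-norm fixed point problem. *J. Complexity* **2003**, *19*, 799–834.
21. Rockafellar, R.T. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* **1976**, *14*, 877–898.
22. de Klerk, E.; Glineur, F.; Taylor, A.B. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optim. Lett.* **2017**, *11*, 1185–1199.
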